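# Short proofs on the optimal solution set in interval linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Garajová and Hladík proved that computing the interval hull of the optimal solution set is NP-hard for linear programs with equation constraints, non-negative variables and intervals only in the right-hand side. We give a short direct proof by reduction from satisfiability. It uses one equation per Boolean variable, one equation per clause and the identity $p+q=|p-q|+2\min\{p,q\}$. The same reduction shows that, unless P = NP, the width of the hull cannot be approximated within any finite factor in polynomial time. We also give short proofs of two other results of theirs: the optimal set is a finite union of convex polyhedra when the coefficient matrix is fixed, and testing its boundedness is co-NP-hard for inequality-constrained programs with free variables.

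**Keywords** Interval linear programming · Optimal solution set · Interval hull · Computational complexity

## 1 Introduction

The coefficients of a linear program are often known only up to lower and upper bounds. Interval linear programming treats such a model as the family of all programs consistent with the bounds, and asks which values and solutions can be optimal for a member of the family (see [6] for a survey). The optimal solutions form a set that is not convex in general, so it is usually summarized by the range of each variable. These ranges make up the interval hull.

Garajová and Hladík [4] studied the structure of the optimal set and the complexity of describing it. The result of [4] that we regard as the main one is Theorem 7: computing the hull is NP-hard even if only the right-hand side is uncertain. It justifies the exponential running time of their decomposition method, and Mohammadi and Gentili [11] deduced from it the hardness of the outcome range problem.

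The proof in [4] transfers Rohn's theorem on the worst optimal value [13], which in turn rests on the hardness of computing a matrix norm. The worst optimal value was also studied by Gabrel, Murat and Remli [3], and for network flows by Hoppmann-Baum [8] and Rada et al. [12]. Related reductions appear in bilevel programming, beginning with Jeroslow [9] (see also [1,16]).

In this paper, we prove the hull theorem (Theorem 3) directly from the NP-completeness of satisfiability. The idea is to let the objective function do a single job: it prevents a literal and its negation from both receiving positive weight. A variable of zero cost then detects whether every clause has positive weight. We also reprove the polyhedrality theorem and the boundedness theorem of [4] (Theorems 1 and 2 below). The three proofs are independent of each other, and the only outside result they use is Cook's theorem.

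Section 2 fixes the notation. Section 3 treats polyhedrality and boundedness. Section 4 contains the main proof and compares it with earlier arguments, and Section 5 concludes.

## 2 Interval linear programming

An *interval matrix* is a set $\mathbf A=\{A:\underline A\le A\le\overline A\}$, where inequalities hold entry-wise. Interval vectors are defined in the same way. Interval data are printed in bold, and real data in ordinary type. An *interval linear program* (ILP)

$$\text{minimize } \mathbf c^Tx\quad\text{subject to } \mathbf Ax=\mathbf b,\ x\ge0 \tag{1}$$

is the family of linear programs, called *scenarios*, obtained by choosing $A\in\mathbf A$, $b\in\mathbf b$ and $c\in\mathbf c$. Programs with constraints $\mathbf Ax\le\mathbf b$ and free variables are understood analogously.

The *optimal solution set* $\mathcal S$ consists of the vectors that are optimal for at least one scenario. If $\mathcal S$ is non-empty and bounded, an interval vector containing it is an *enclosure*, and the smallest enclosure is the *interval hull*. In complexity statements all input data are rational. As in [4], maximizing $f$ over $X$ is called NP-hard if it is NP-hard to decide, for a given rational $r$, whether $f(x)\ge r$ for some $x\in X$.

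Throughout, $\varphi$ is a formula in conjunctive normal form over a non-empty set $V$ of Boolean variables. Its *literals* are $v$ and $\bar v$ for $v\in V$. It has at least one *clause*, and each clause $C$ is a non-empty set of literals. The formula is *satisfiable* if some truth assignment makes a literal of every clause true. Deciding satisfiability is NP-complete [2].

## 3 Properties of the optimal solution set

### 3.1 Polyhedrality

For a fixed coefficient matrix, polyhedrality is obtained in [4, Theorem 1] by splitting a primal-dual system and projecting the pieces. We use instead the classical observation that optimality depends only on the support of a solution (see, e.g., [15]). This describes the pieces without dual variables.

**Theorem 1** *The optimal solution set of ILP (1) with a real coefficient matrix $A\in\mathbb R^{m\times n}$ is a union of at most $2^n$ convex polyhedra, each of the form*

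$$X_J=\{x\ge0:\ \underline b\le Ax\le\overline b,\ \ x_j=0\text{ for } j\notin J\},\qquad J\subseteq\{1,\dots,n\}.$$

**Proof** Let $x$ be optimal for a scenario $(b,c)$ and put $J=\{j:x_j>0\}$. Since $x\in X_J$, it suffices to prove $X_J\subseteq\mathcal S$.

Take $u\in X_J$, and let $w$ be any feasible solution of the scenario $(Au,c)$. The vector $x+\varepsilon(w-u)$ satisfies the equations of the scenario $(b,c)$. It is non-negative for small $\varepsilon>0$, because $x$ is positive on $J$ and $u$ vanishes outside $J$. Optimality of $x$ gives $c^Tw\ge c^Tu$. Hence $u$ is optimal for the scenario $(Au,c)$. $\square$

In particular, the optimal set of such a program is closed.

### 3.2 Boundedness

The hardness of testing boundedness is derived in [4, Theorem 6] from the hardness of testing regularity of an interval matrix, together with a characterization of regularity and a result on splitting interval equations. The proof below is direct and needs intervals only in the objective.

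It borrows from Mangasarian and Shiau [10] the idea of recognizing the vertices of a cube by their norm. For related hardness results with a fixed matrix, see [5,7].

**Theorem 2** *Checking boundedness of the optimal solution set of an ILP*

$$\text{minimize } \mathbf c^Tx\quad\text{subject to } \mathbf Ax\le\mathbf b$$

*is co-NP-hard, even if the coefficient matrix is real and the right-hand side is zero.*

**Proof** Given $\varphi$, take free variables $t$ and $y_v$ for $v\in V$, and write $y_{\bar v}$ for $-y_v$. Consider the program

$$\begin{aligned}
\text{minimize }\quad&\sum_{v\in V}\bigl(t+[-1,1]\,y_v\bigr)\\
\text{subject to }\quad&-t\le y_v\le t&&\text{for each } v\in V,\\
&\sum_{\ell\in C}(t+y_\ell)\ge t&&\text{for each clause } C.
\end{aligned}\tag{2}$$

It has the required form and is constructed in polynomial time. In every scenario $c\in[-1,1]^V$, a feasible point satisfies $t+c_vy_v\ge t-|y_v|\ge0$ for all $v$. The origin is feasible, so the optimal value is $0$, and every optimal solution has $|y_v|=t$ for all $v$.

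Suppose that some optimal solution is non-zero. Then $t>0$, and declaring $\ell$ true when $y_\ell=t$ defines a truth assignment. It satisfies $\varphi$, since the constraint of a clause with only false literals would read $0\ge t$.

Conversely, given a satisfying assignment, put $y_\ell=t$ for true literals and $y_\ell=-t$ for false ones. Choose $c_v=-1$ if $v$ is true and $c_v=1$ otherwise. For every $t\ge0$, this point is feasible with objective value $0$, and hence optimal.

Thus $\mathcal S=\{0\}$ if $\varphi$ is unsatisfiable, and $\mathcal S$ contains a ray otherwise. $\square$

It is noted in [4] that testing boundedness of the united feasible set of an interval inequality system is also co-NP-hard. This follows from (2) as well: adding the constraint that the objective is at most $0$ gives a system whose united feasible set is $\mathcal S$.

## 4 Approximating the optimal solution set

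### 4.1 Hardness of the interval hull

We now turn to the main result. The first assertion of the following theorem is [4, Theorem 7], and the second records what the new reduction gives in addition.

**Theorem 3** *Let $\mathcal S$ be the optimal solution set of an ILP*

$$\text{minimize } c^Tx\quad\text{subject to } Ax=\mathbf b,\ x\ge0$$

*with a real matrix $A$ and a real vector $c$. Maximizing a given coordinate $x_i$ over $\mathcal S$ is NP-hard.*

*Moreover, it is NP-hard to distinguish between $x_i=0$ for all $x\in\mathcal S$ and $x_i=1$ for some $x\in\mathcal S$. This holds even if the entries of $A$ and $c$ lie in $\{0,\pm1\}$, each entry of $\mathbf b$ is $0$ or $[-1,1]$, every scenario has an optimal solution, and $\mathcal S$ is bounded.*

**Proof** Given $\varphi$, introduce a variable $x_\ell$ for each literal, a slack $s_C$ for each clause, and one more variable $z$, which is the coordinate to be maximized. Construct, in polynomial time, the program

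$$\begin{aligned}
\text{minimize }\quad&\sum_{v\in V}(x_v+x_{\bar v})\\
\text{subject to }\quad&x_v-x_{\bar v}=[-1,1]&&\text{for each } v\in V,\\
&\sum_{\ell\in C}x_\ell-s_C-z=0&&\text{for each clause } C,\\
&x,s,z\ge0.
\end{aligned}\tag{3}$$

In the scenario $b\in[-1,1]^V$, the objective value of a feasible point is

$$\sum_{v\in V}|b_v|+2\sum_{v\in V}\min\{x_v,x_{\bar v}\}.$$

The second sum is non-negative. It vanishes at the feasible point given by $x_v=\max\{b_v,0\}$, $x_{\bar v}=\max\{-b_v,0\}$, $z=0$ and $s_C=\sum_{\ell\in C}x_\ell$. Therefore, a feasible point is optimal if and only if

$$\min\{x_v,x_{\bar v}\}=0\quad\text{for all } v\in V. \tag{4}$$

Suppose that $\varphi$ is satisfiable. Put $x_\ell=1$ for true literals, $x_\ell=0$ for false ones, $z=1$ and $s_C=\sum_{\ell\in C}x_\ell-1\ge0$. This point is feasible for the scenario $b_v=x_v-x_{\bar v}=\pm1$ and satisfies (4). So $\mathcal S$ contains a point with $z=1$.

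Conversely, suppose that a point of $\mathcal S$ has $z>0$. By (4), there is a truth assignment making every literal with $x_\ell>0$ true. Each clause contains such a literal, because $\sum_{\ell\in C}x_\ell\ge z>0$. So $\varphi$ is satisfiable.

This proves the hardness, with threshold $r=1$. As for the restrictions, the data are as stated, and we have exhibited an optimal solution of each scenario. Finally, (4) gives $x_\ell\le1$ on $\mathcal S$, and so $s_C+z\le|C|$ for every clause. Hence $\mathcal S$ is bounded. $\square$

**Example 1** For the unsatisfiable formula with clauses $\{v\}$ and $\{\bar v\}$, the clause constraints say $z\le\min\{x_v,x_{\bar v}\}$. The point with $x_v=x_{\bar v}=z=1$ and zero slacks is feasible for $b_v=0$. It is not optimal, since lowering all three variables to $0$ improves the objective. In general, the option $z=0$ is what keeps the clauses from interfering with the minimization.

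**Corollary 1** *Unless P = NP, no polynomial-time algorithm computes, for all programs satisfying the restrictions of Theorem 3, an enclosure of $\mathcal S$ whose width in each coordinate is at most $\rho$ times that of the interval hull. Here $\rho$ is any finite factor, which may depend on the instance.*

**Proof** For program (3), the $z$-component of the hull is $[0,0]$ if $\varphi$ is unsatisfiable, and it contains $[0,1]$ otherwise. The $z$-component of such an enclosure would have zero width exactly in the first case. $\square$

### 4.2 Comparison of the proofs

The closest arguments known to us follow one of two routes.

The first route proves that the worst optimal *value* is hard to compute, and then stores the objective value in an additional variable.

- In [4], the value problem is Rohn's [13], with constraints $Dx_1-Dx_2=[-e,e]$, where $D$ is positive definite and $e$ is the all-ones vector. Its worst value is the norm $\|D^{-1}\|_{\infty,1}$. A complete proof therefore includes the reduction from maximum cut to this norm on positive definite matrices [14], followed by a matrix inversion.
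- Rada et al. [12, Theorem 10] give a short reduction from the longest path problem for flows with interval capacities, which already yields strong NP-hardness. To pass from real capacities to paths, one needs an integral worst scenario. They obtain it from convexity of the optimal value function and integrality of the polytope of feasible capacities.

The second route comes from bilevel programming, where the outer variables act as an uncertain right-hand side. Encoding satisfiability by an inner linear program, with the resulting inapproximability, goes back to Jeroslow [9], and our construction owes its general plan to this line of work.

- Sugishita and Carvalho [16] prove hardness even with a single outer variable, a restriction that program (3) does not meet. Their proof uses bounds on encoding sizes, a penalty reformulation and an aggregation of lexicographic objectives.
- Buchheim and Duer [1] prove the hardness of a related question: whether some parameter value admits an optimal solution in which a given coordinate vanishes.

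The proof of Theorem 3 combines two standard devices, the splitting of a number into its positive and negative parts and one linear constraint per clause. The simplification comes from joining them through the zero-cost variable $z$. Only the positivity of the weights $x_\ell$ then matters, so *every* optimal solution with $z>0$ encodes a satisfying assignment, whether or not its scenario is extreme. Consequently, the proof needs no intermediate hard problem, no duality, no convexity or integrality argument, and no penalty constant.

## 5 Conclusion

We have derived the NP-hardness of the interval hull, for programs of form (1) with intervals only in the right-hand side, from one explicit program whose optimal solutions can be written down by inspection. The same program shows that the width of the hull admits no polynomial-time multiplicative approximation unless P = NP. Similarly short arguments give polyhedrality for a fixed coefficient matrix and co-NP-hardness of testing boundedness for inequality constraints with free variables. We have not revisited the results of [4] on connectedness, or on closedness for an interval coefficient matrix.
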